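# A priori estimates and the exact error level for gradient-type methods with an inexact model of the objective

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Convergence proofs for gradient-type methods rest on a two-sided approximation of the objective. Let $Q\subset\mathbb R^n$ be closed and convex. A convex function $f:Q\to\mathbb R$ with an $L$-Lipschitz gradient satisfies
$$0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le \tfrac L2\|y-x\|^2 .$$
Each ingredient of this inequality has been relaxed. Relative smoothness [2] replaces the squared norm by the Bregman divergence
$$V(y,x)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle$$
of a convex differentiable function $d$. The inexact oracle of Devolder, Glineur and Nesterov [3] allows an additive error $\delta$. Gasnikov and Tyurin [4] replace the linear term by an abstract convex function. Stonyakin [1] combined these ideas with two further errors, which describe gradient noise and nonsmoothness.

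**Definition 1.1** ([1]). A $(\delta,\gamma,\Delta,L)$-model of $f$ at $x\in Q$ is a function $\varphi_x(y)=f_\delta(x)+\psi(y,x)$, where $\psi(\cdot,x)$ is convex and $\psi(x,x)=0$, such that
$$\varphi_x(y)-\gamma\|y-x\|\le f(y)\le\varphi_x(y)+\delta+\Delta\|y-x\|+LV(y,x)\quad\forall y\in Q.\tag{1.1}$$

In particular, $f_\delta\le f\le f_\delta+\delta$. One oracle call at $x$ returns $\varphi_x$. We assume that the models are lower semicontinuous, so the auxiliary problems below have solutions.

Let $x_*$ be a minimizer, $f^*=f(x_*)$ and $V(x_*,x^0)\le R^2$. The main result of [1] (Theorem 2.1 there) concerns a gradient method with adaptively chosen $L_k,\Delta_k,\delta_k$. With $S_N=\sum_{k=1}^NL_k^{-1}$, its output satisfies
$$f(\hat x)-f^*\le\frac{R^2}{S_N}+\frac1{S_N}\sum_{k=0}^{N-1}\frac{\delta_{k+1}+\Delta_{k+1}\|x^{k+1}-x^k\|+\gamma\|x^k-x_*\|}{L_{k+1}}+\delta.\tag{1.2}$$
This estimate depends on the trajectory. It does not show that the influence of $\Delta$ disappears as $N$ grows. As noted in [1], the term with $\gamma$ can be arbitrarily large on an unbounded set.

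For $\gamma=0$, adaptive and accelerated methods in model generality were developed in [5, 6]. For exact subgradients, universal methods [7, 8] remove the influence of nonsmoothness at the optimal rate. The methods of [9] adapt to a $(\delta,L)$-oracle on a Euclidean set of known diameter.

The closest result for $\gamma>0$ is due to Vasin, Gasnikov, Dvurechensky and Spokoiny [10]. For smooth Euclidean problems with known $L$, they use a stopping rule to reach an accuracy of the order of the gradient error on unbounded sets. The recent paper [11] adapts to gradient errors in smooth unconstrained Euclidean problems; under absolute errors, its bounds on $f-f^*$ require gradient dominance or strong convexity. A lower bound $\gamma r/2$, where $\|x_*-x^0\|_2\le r$, is proved in [12] for an oracle with perturbed gradients.

We obtain a trajectory-free estimate in the full generality of (1.1) and determine the best possible influence of the errors. The results are as follows.

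— In Section 2 we give a method without line search that uses none of $\delta,\gamma,\Delta,L$. For 1-strongly convex $d$ and any $Q$, after $N$ calls it guarantees
$$f(\hat x)-f^*\le\frac{LR^2}N+\Delta R\sqrt{\frac2N}+\gamma\rho(x_*)+\delta$$
(Theorem 2.1). Here $\rho(x_*)\le\sqrt{2V(x_*,x^0)}$, and $\rho(x_*)=\|x_*-x^0\|_2$ in the Euclidean case. Theorem 2.2 treats unknown $R$.

— In Section 3 we find the exact dimension-free error level for every family of norms admitting a uniformly convex prox-function. If $\|x_*-x^0\|\le r$ and $\Delta\ge3\gamma+4\delta/r$, the minimax error of deterministic methods tends to
$$\delta+\varkappa\gamma r,$$
where $\varkappa\in[1,2]$ is determined by sections of the unit ball (Theorem 3.1). To our knowledge, no such characterization for general norms was available.

— In Section 4 we accelerate the term with $L$ when the upper model is quadratic. The contribution of $\gamma$ can be kept arbitrarily close to $\gamma\rho(x_*)$, and no rule for stopping at the noise level is needed (Theorem 4.1).

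## 2. Minimization of the model over expanding caps and an a priori estimate of the rate of convergence

In this section $d$ is 1-strongly convex. We first check that the growth of the right-hand side of (1.2) reflects the actual behaviour of that method.

**Example 2.1.** Let $Q=\mathbb R$, $d(x)=x^2/2$, $x^0=0$ and $f(x)=\frac\gamma2\max\{x,0\}$ with $\gamma>0$. Then $f_\delta=f$ and $\psi(y,x)=-\frac\gamma2(y-x)$ define a $(0,\gamma,\gamma,L)$-model. Algorithm 1 of [1] doubles $L_k$ and $\Delta_k$ together, and accepts a step whenever $\Delta_k\ge\gamma$. For $\Delta_0>0$ the numbers $L_k$ are therefore bounded. Since $x^k=\gamma S_k/2$, its averaged output satisfies $\hat x\ge\gamma S_N/4$. Thus $f(\hat x)\to\infty$, although $x^0$ is a minimizer.

We control the trajectory by a half-space, as in the level methods of [13, 8, 14]. Instead of prescribing a level, we prescribe the growth of a convex differentiable function $h$, and obtain the level as the value of the auxiliary problem. A related connection between minimization over a ball and projection appears in [15]. We write $V_h$ for the Bregman divergence of $h$.

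> **Algorithm 1.** Minimization of the model over expanding caps.
>
> **Require:** a closed convex set $K\subset Q$, a function $h$, a point $z^0\in K$, increments $s_k>0$.
>
> For $k=0,\dots,N-1$:
> 1. $H_k:=\{x\in K:\langle\nabla h(z^k),x-z^k\rangle\ge0\}$.
> 2. Choose $z^{k+1}\in\operatorname{Argmin}\{\varphi_{z^k}(x):x\in H_k,\ h(x)\le h(z^k)+s_k\}$.
> 3. $\lambda_k:=\varphi_{z^k}(z^{k+1})$.
>
> **Ensure:** $\hat x=z^{j+1}$, where $\lambda_j=\min_k\lambda_k$.

The set $H_N$ is defined by the same formula.

**Lemma 2.1.** *At every iteration $V_h(z^{k+1},z^k)\le s_k$. If $u\in H_k$ and $\varphi_{z^k}(u)<\lambda_k$, then*
$$u\in H_{k+1},\qquad h(z^{k+1})=h(z^k)+s_k<h(u).$$

*Proof.* Since $z^{k+1}\in H_k$, we have $V_h(z^{k+1},z^k)\le h(z^{k+1})-h(z^k)\le s_k$.

For $t\in(0,1]$ the point $u_t=z^{k+1}+t(u-z^{k+1})$ lies in $H_k$, and $\varphi_{z^k}(u_t)<\lambda_k$ by convexity. It must therefore be infeasible in step 2:
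$$h(u_t)>h(z^k)+s_k\ge h(z^{k+1}).$$
Taking $t=1$ gives the strict inequality, and letting $t\to0$ gives the equality. Dividing $h(u_t)-h(z^{k+1})>0$ by $t$ and letting $t\to0$ gives $u\in H_{k+1}$. ∎

For $u\in Q$ put
$$\rho(u)=\sup\{\|u-x\|:\ x\in Q,\ \langle\nabla d(x)-\nabla d(x^0),u-x\rangle\ge0\}.\tag{2.1}$$
This quantity depends only on the geometry. The scalar product in (2.1) equals $V(u,x^0)-V(u,x)-V(x,x^0)$, so
$$\|u-x^0\|\le\rho(u)\le\sqrt{2V(u,x^0)}.$$
For the Euclidean norm and $d=\frac12\|\cdot\|_2^2$ the two bounds coincide.

**Theorem 2.1.** *Let $f$ admit a $(\delta,\gamma,\Delta,L)$-model at every point of $Q$. Run Algorithm 1 with $K=Q$, $h=V(\cdot,x^0)$, $z^0=x^0$ and $s_k=R^2/N$. After $N$ oracle calls and $N$ auxiliary problems, for every $u\in Q$ with $V(u,x^0)\le R^2$,*
$$f(\hat x)-f(u)\le\frac{LR^2}N+\Delta R\sqrt{\frac2N}+\gamma\rho(u)+\delta.\tag{2.2}$$

*Proof.* 1. Here $V_h=V$. Lemma 2.1, strong convexity and the right inequality in (1.1) give, for every $k$,
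$$f(z^{k+1})\le\lambda_k+\delta+\Delta\sqrt{2s_k}+Ls_k.\tag{2.3}$$

2. It remains to show that $\min_k\lambda_k\le\lambda_*:=f(u)+\gamma\rho(u)$. Suppose that all $\lambda_k>\lambda_*$. Since $\nabla h(x^0)=0$, we have $u\in H_0$. If $u\in H_k$, then $\|u-z^k\|\le\rho(u)$ by (2.1), and the left inequality in (1.1) yields $\varphi_{z^k}(u)\le\lambda_*<\lambda_k$.

By induction, Lemma 2.1 applies at every iteration. It gives $R^2=h(z^N)<h(u)\le R^2$, a contradiction. ∎

When $R$ is unknown, the caps can be expanded geometrically.

**Theorem 2.2.** *Fix $R_0>0$ and $\sigma\in(0,1]$. In the setting of Theorem 2.1 use $s_k=\sigma(R_0^2+h(z^k))$, and return the point $\tilde x$ among $z^1,\dots,z^N$ with the least $f_\delta$. Let $u\in Q$ and $\bar R^2=R_0^2+V(u,x^0)$. For every $N\ge\max\{1,\sigma^{-1}\log_2(\bar R^2/R_0^2)\}$,*
$$f(\tilde x)-f(u)\le\sigma L\bar R^2+\Delta\bar R\sqrt{2\sigma}+\gamma\rho(u)+2\delta.$$

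*Proof.* If $\lambda_k>\lambda_*$ for all $k<N$, the preceding induction gives
$$\bar R^2>R_0^2+h(z^N)=(1+\sigma)^NR_0^2\ge2^{\sigma N}R_0^2,$$
which is impossible. Let $k$ be the first index with $\lambda_k\le\lambda_*$. The same induction gives $h(z^k)\le h(u)$, so $s_k\le\sigma\bar R^2$. Now apply (2.3) and $f(\tilde x)\le f_\delta(\tilde x)+\delta\le f(z^{k+1})+\delta$. ∎

**Remark 2.1.** Convexity of $f$ was not used, and strong convexity of $d$ is unnecessary if $\gamma=\Delta=0$ and step 2 is solvable. Estimate (2.2) holds simultaneously for all quadruples for which (1.1) is true. The proof also gives the a posteriori estimate
$$f(\hat x)-f(u)\le f_\delta(\hat x)-\min_k\lambda_k+\gamma\rho(u)+\delta .$$

**Remark 2.2.** Step 2 has two scalar constraints in addition to $x\in Q$, so it can be more expensive than the proximal step of [1]. For a linear model on Euclidean $\mathbb R^n$, it is the minimization of a linear function over a spherical cap, which is a two-dimensional problem.

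**Remark 2.3.** Both decreasing terms in (2.2) have the optimal order, by the argument of [3]. A convex $M$-Lipschitz function on a Euclidean space has a $(0,0,2M,0)$-model, and a $(\delta,0,0,2M^2/\delta)$-model for every $\delta>0$. A faster order in either term would thus contradict the lower bound $\Omega(MR/\sqrt N)$ of [16].

## 3. On the exact level of the unavoidable error in an arbitrary norm

We turn to the terms that do not decrease with $N$. In a fixed dimension, gradient errors can eventually be overcome by using function values alone. We therefore consider estimates that are uniform over a family $\mathcal X$ of finite-dimensional normed spaces of unbounded dimension. Denote the unit ball of $X$ by $B_X$.

**Definition 3.1.** For $m\ge1$ let
$$\varkappa_m=\sup_{X\in\mathcal X}\ \sup_{z\in B_X}\ \inf_{\operatorname{codim}Y\le m}\ \sup\{\|y\|:\ y\in Y,\ z+y\in B_X\},\qquad\varkappa=\lim_{m\to\infty}\varkappa_m,\tag{3.1}$$
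where $Y$ ranges over linear subspaces of $X$.

The inner infimum is a Gelfand width of the translated ball $B_X-z$. The sequence $\varkappa_m$ is nonincreasing and at most 2. Taking $z=0$ shows that $\varkappa_m\ge1$.

For the upper estimate we assume that there are $\nu\ge2$ and $c\in(0,1]$ such that each $X\in\mathcal X$ admits a convex differentiable function $w:B_X\to[0,1]$ with
$$V_w(y,x)\ge c\|y-x\|^\nu\quad\forall x,y\in B_X.\tag{3.2}$$
For example, for the $\ell_p$ and Schatten $p$-norms with fixed $1<p<\infty$, one can take $w=\|\cdot\|^\nu$ with $\nu=\max\{2,p\}$ [17]. Some assumption is necessary: in $\ell_\infty^n$ there is no dimension-free convergence even with exact subgradients [16].

Fix $\delta,\gamma,\Delta,L\ge0$ and $r,R>0$. Consider all problems on closed convex sets $Q\subset X\in\mathcal X$ in which $f$ is convex, satisfies (1.1), and has a minimizer with
$$\|x_*-x^0\|\le r,\qquad V(x_*,x^0)\le R^2.$$
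In this section $d$ is any convex differentiable function. Let $\mathcal E_N$ be the infimum of the worst-case error $f(\hat x)-f^*$ over deterministic methods making at most $N$ calls. The methods may know $X,Q,d,x^0$ and all six parameters.

**Theorem 3.1.**

*(a) Assume (3.2). For every $m\ge1$ and $\eta\in(0,1]$ there is a constant $A=A(m,\eta,c,\nu)$ with the following property. For each integer $M\ge1$, a deterministic method that uses none of $\delta,\gamma,\Delta,L$ and makes at most $AM$ calls guarantees*
$$f(\hat x)-f^*\le\frac{LR^2}M+\frac{\Delta r}{M^{1/\nu}}+(\varkappa_m+6\eta)\gamma r+\delta.\tag{3.3}$$

*(b) If $\Delta\ge3\gamma+4\delta/r$, then $\mathcal E_N\ge\delta+\varkappa\gamma r$ for every $N$. This holds already for linear $\psi$ and $L=0$, and does not require (3.2).*

*Under both assumptions, therefore,*
$$\lim_{N\to\infty}\mathcal E_N=\delta+\varkappa\gamma r.\tag{3.4}$$

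The upper estimate uses a tree of convex sets, in the spirit of the Szlenk and dentability constructions of Banach space theory. The lower estimate uses a resisting oracle in the sense of [16].

*Proof.* Translating and rescaling the variable, we may assume $x^0=0$ and $r=1$. This replaces $\gamma,\Delta$ by $\gamma r,\Delta r$. Parts 1–3 prove (a), and parts 4–6 prove (b).

1. *A geometric alternative.* We claim that for each $z\in B_X$ there are at most $m$ functionals $\xi_j$ of norm one such that, for $u\in B_X$,
$$|\langle\xi_j,u-z\rangle|<\eta/m\ \ \forall j\quad\Longrightarrow\quad\|u-z\|\le\varkappa_m+5\eta.\tag{3.5}$$
Apply (3.1) to $z/(1+\eta)$. This gives a subspace $Y$ of codimension at most $m$ such that
$$y\in Y,\quad\|z+y\|\le1+\eta\quad\Longrightarrow\quad\|y\|\le(1+\eta)(\varkappa_m+\eta).$$
Let $\xi_j$ be the coordinate functionals of an Auerbach basis of $X/Y$, that is, a basis whose vectors and coordinate functionals all have norm one. Then $\operatorname{dist}(v,Y)\le\sum_j|\langle\xi_j,v\rangle|$ for all $v\in X$.

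Under the premise of (3.5), some $y\in Y$ satisfies $\|u-z-y\|\le\eta$. Hence $\|z+y\|\le1+\eta$, and
$$\|u-z\|\le(1+\eta)(\varkappa_m+\eta)+\eta\le\varkappa_m+5\eta.$$

2. *The method.* Put
$$h=w+V(\cdot,x^0)/R^2,\qquad\tau=c(\eta/m)^\nu,\qquad T=\lfloor2/\tau\rfloor+1.$$
Then $h\ge0$, $h(x_*)\le2$, and $V_h(y,x)\ge c\|y-x\|^\nu+V(y,x)/R^2$.

We build a tree of compact convex sets with root $Q\cap B_X$ at depth 0. At each nonempty node $K$ of depth less than $T$, take the minimizer $z$ of $h$ on $K$ and the functionals from part 1. The children of $K$ are of two kinds:

- the sets $\{x\in K:\pm\langle\xi_j,x-z\rangle\ge\eta/m\}$, at most $2m$ in number;
- the set $H_M$ obtained after $M$ iterations of Algorithm 1 on $K$ with $z^0=z$ and $s_k=\tau/M$.

At most $A=(2m+1)^T$ nodes are processed. We return the point $z^{k+1}$ whose level $\lambda_k$ is the least over all runs, and denote that level by $\hat\lambda$. Lemma 2.1, (1.1) and $\tau\le c\le1$ give
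$$f(\hat x)\le\hat\lambda+\delta+\Delta M^{-1/\nu}+LR^2/M.$$

3. *The least level.* Suppose that $\hat\lambda>f^*+\gamma(\varkappa_m+6\eta)$. We show that every processed node $K$ containing $x_*$ has a child that contains $x_*$ and on which $h\ge h(z)+\tau$. By the optimality of $z$,
$$h(x)\ge h(z)+c\|x-z\|^\nu\quad\forall x\in K.\tag{3.6}$$
If $x_*$ belongs to a child of the first kind, (3.6) proves the assertion.

Otherwise $\|x_*-z\|\le\varkappa_m+5\eta$ by (3.5). All iterates of the run on $K$ satisfy $h(z^k)\le h(z)+\tau$, so $\|z^k-z\|\le\eta$ by (3.6). Therefore
$$\varphi_{z^k}(x_*)\le f^*+\gamma(\varkappa_m+6\eta)<\lambda_k,\qquad 0\le k<M.$$
Also $H_0=K$, by the optimality of $z$. Lemma 2.1 now gives $x_*\in H_M$ and $h(z^M)=h(z)+\tau$. By convexity, $h\ge h(z^M)$ on $H_M$, as required.

Following these children down to depth $T$, we obtain $h(x_*)\ge T\tau>2$. This contradiction proves (3.3).

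4. *Rich sets of functionals.* Fix a method with $N$ calls and regard its output as query number $N+1$. Take $\eta\in(0,1/4]$ and put
$$\epsilon=\frac\eta{N+1},\qquad P=\big\lceil(1+4/\epsilon)^{N+1}\big\rceil,\qquad m_0=N+1+5^{N+1}.$$
By (3.1) there are $X\in\mathcal X$ and $z\in B_X$ such that every subspace of codimension at most $m_0P^{N+1}$ contains a vector $y$ with $z+y\in B_X$ and $\|y\|>\varkappa-\eta$. Take $Q=B_X$ and any $d$ with $V(\cdot,0)\le R^2$ on $Q$.

Call a set $S\subset B_{X^*}$ *$k$-rich* if, for every subspace $Y$ of codimension at most $k$, there are $\theta\in S$ and $y\in Y$ with
$$z+y\in B_X,\qquad\langle\theta,y\rangle>\varkappa-\eta.\tag{3.7}$$
The ball $B_{X^*}$ is $m_0P^{N+1}$-rich. If a $Pk$-rich set is divided into at most $P$ parts, then one part is $k$-rich. Indeed, otherwise the intersection of the subspaces witnessing failure for the parts would witness failure for the whole set.

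5. *The oracle.* Let $x_j$ be the $j$-th query and $E_j=\operatorname{span}\{x_i-z:i\le j\}$. We maintain an $m_0P^{N+1-j}$-rich set $S_j$ and a functional $\theta_j\in X^*$ such that
$$\theta_j=\theta_{j-1}\ \text{ on }E_{j-1},\qquad\big\|(\theta-\theta_j)|_{E_j}\big\|\le j\epsilon\quad\forall\theta\in S_j.\tag{3.8}$$
Initially $E_0=\{0\}$, $S_0=B_{X^*}$ and $\theta_0=0$.

Suppose $x_j$ has been chosen. Since $\dim E_j\le N+1$, the usual volume estimate covers the unit ball of $E_j^*$ by at most $P$ sets of diameter at most $\epsilon$. Divide $S_{j-1}$ according to the restrictions of its elements to $E_j$, and let $S_j$ be a rich part.

Pick $\theta'\in S_j$. By the Hahn–Banach theorem, $(\theta_{j-1}-\theta')|_{E_{j-1}}$ has an extension $e\in X^*$ of norm at most $(j-1)\epsilon$. Then $\theta_j=\theta'+e$ satisfies (3.8).

Choose $g_j\in B_{X^*}$ with $\langle g_j,x_j-z\rangle=\|x_j-z\|$, using the same functional for a repeated query. With $\gamma'=\gamma/(1+\eta)$, the oracle answers
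$$f_\delta(x_j)=\gamma\|x_j-z\|-\gamma'\langle\theta_j,x_j-z\rangle,\qquad\psi(x,x_j)=\gamma\langle g_j,x-x_j\rangle.$$

6. *An objective consistent with the answers.* Let $E=E_{N+1}$. Take a $1/2$-net of its unit sphere with at most $5^{N+1}$ points, and a norming functional for each point. Let $Y$ be the common kernel of these functionals and of $g_1,\dots,g_{N+1}$. Its codimension is at most $m_0$, so (3.7) holds for some $\theta\in S_{N+1}$ and $y\in Y$. Note that $3/4\le\|y\|\le2$.

By (3.8) and the Hahn–Banach theorem, there is a functional $\bar\theta$ that agrees with $\theta_{N+1}$ on $E$ and satisfies $\|\bar\theta-\theta\|_*\le\eta$. Thus
$$\gamma'\|\bar\theta\|_*\le\gamma,\qquad\langle\bar\theta,y\rangle\ge\varkappa-3\eta.$$
For $v\in E$, the choice of $Y$ gives $\|y-v\|\ge\|v\|/2$. Together with $\|y-v\|\ge\|y\|-\|v\|$, this yields $\operatorname{dist}(y,E)\ge\|y\|/3\ge1/4$. Hence there is a functional $\zeta$ with $\zeta|_E=0$, $\langle\zeta,y\rangle=1$ and $\|\zeta\|_*\le4$.

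Define the convex function $f=F+\chi$ by
$$F(x)=\gamma\max_j\langle g_j,x-z\rangle-\gamma'\langle\bar\theta,x-z\rangle,\qquad\chi(x)=\delta\max\{0,1-\langle\zeta,x-z\rangle\}.$$
If the index $j$ attains the maximum at a point $x'$, then
$$-\gamma\|x-x'\|\le F(x)-F(x')-\gamma\langle g_j,x-x'\rangle\le3\gamma\|x-x'\|\quad\forall x.\tag{3.9}$$
At $x_j$ the index $j$ attains the maximum, $F(x_j)=f_\delta(x_j)$ and $\chi(x_j)=\delta$. Moreover, $0\le\chi(x)\le\delta+4\delta\|x-x_j\|$. So all the answers satisfy (1.1) with $\Delta=3\gamma+4\delta$ and $L=0$.

At any other point $x'$, use the value $f(x')$ and the slope $\gamma g_j+g$, where $j$ attains the maximum and $g\in\partial\chi(x')$. This model is valid by (3.9), since any two subgradients of $\chi$ differ by at most $4\delta$.

Finally, $f(x_{N+1})\ge\delta$, whereas $f(z+y)=-\gamma'\langle\bar\theta,y\rangle$. The error of the method is thus at least
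$$\delta+\gamma\,\frac{\varkappa-3\eta}{1+\eta}.$$
Letting $\eta\to0$ proves (b). Formula (3.4) follows by letting $M\to\infty$ in (3.3), and then $\eta\to0$ and $m\to\infty$. ∎

For $\delta=0$ the oracle in part 5 reports exact function values. The following examples compute $\varkappa$ and give cases where the tree is unnecessary.

**Example 3.1.** For Euclidean spaces, $Y=z^\perp$ gives $\varkappa=1$. With $d=\frac12\|\cdot\|_2^2$, the optimal level is therefore already attained in Theorem 2.1.

Here (b) holds under the weaker condition $\Delta\ge\gamma+\delta/r$. On the ball of radius $r$ about $x^0=0$ in $\mathbb R^{N+2}$, answer every query by the zero model. Then choose a unit vector $e$ orthogonal to the queries and the output. The function $f(x)=\delta+(\gamma+\delta/r)\langle e,x\rangle$ is consistent with the answers, and the error equals $\delta+\gamma r$.

**Example 3.2.** Let $\mathcal X=\{\ell_p^n\}_{n\ge1}$, $1<p<\infty$. We use the inequality of Franchetti and Móri (see [18, Section 1]): every real random variable satisfies $\|\xi-\mathbb E\xi\|_p\le C_p\|\xi\|_p$, where
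$$C_p=\max_{0<t<1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{\frac1{p-1}}+(1-t)^{\frac1{p-1}}\big)^{1-1/p},$$
and equality is attained by a two-valued variable. We show that $\varkappa=C_p$.

For $z\ne0$ and any $u$, let $\xi$ take the value $u_i/z_i$ with probability $|z_i|^p/\|z\|_p^p$, and put $\beta=\mathbb E\xi$. Applying the inequality and adding the coordinates with $z_i=0$, we get $\|u-\beta z\|_p\le C_p\|u\|_p$. If $\beta\ge1$, then $u-z$ is a convex combination of $u$ and $u-\beta z$, so
$$\|u-z\|_p\le C_p\|u\|_p.\tag{3.10}$$
The condition $\beta=1$ defines a hyperplane through $z$. Hence $\varkappa\le\varkappa_1\le C_p$.

Conversely, scale an extremal variable $\xi$ so that it equals $\mu+1-t$ with probability $t$ and $\mu-t$ otherwise. Put $z=(\mu,\dots,\mu)$. Given $Y$ of codimension at most $m$, take a vertex $y$ of the polytope
$$\Big\{y\in Y\cap[-t,1-t]^n:\ \sum_iy_i=0\Big\}.$$
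All but at most $m+1$ of its coordinates are endpoints of the interval, and $tn+O(m)$ of them equal $1-t$. So, uniformly in $Y$ as $n\to\infty$,
$$n^{-1/p}\|y\|_p\to C_p\|\xi\|_p,\qquad n^{-1/p}\|z+y\|_p\to\|\xi\|_p.$$
Since $|\mu|\le\|\xi\|_p$, normalization gives $\varkappa_m\ge C_p$ for every $m$.

For $p\le2$, $x^0=0$ and $d=\|\cdot\|_p^2/(2(p-1))$, the condition in (2.1) at $x=z\neq0$ is exactly $\beta\ge1$. By (3.10), $\rho(u)\le C_p\|u\|_p$, so Theorem 2.1 again attains the optimal level.

## 4. An accelerated method for a model with a quadratic upper estimate

Let $d$ again be 1-strongly convex, and suppose that (1.1) holds with $\frac L2\|y-x\|^2$ in place of $LV(y,x)$. Put $h=V(\cdot,x^0)$ and $Q_R=\{x\in Q:h(x)\le R^2\}$.

The algorithm below follows the accelerated prox-level schemes of Lan [8] and of Chen, Lan, Ouyang and Zhang [14]. Our addition is its analysis under (1.1). In particular, a large momentum parameter $q$ makes the extra influence of $\gamma$ caused by acceleration arbitrarily small.

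> **Algorithm 2.** Accelerated level method for an inexact model.
>
> **Require:** $x^0\in Q$, $R>0$, $q\ge2$.
>
> Choose $\hat x\in\operatorname{Argmin}_{Q_R}\varphi_{x^0}$ and put $a:=\varphi_{x^0}(\hat x)$.
>
> While $G:=f_\delta(\hat x)-a>0$, perform a stage. Put $\lambda:=a+G/2$ and $z^0:=x^0$, and for $k=0,1,\dots$:
> 1. $\alpha_k:=q/(k+q)$ and $y^k:=(1-\alpha_k)x^k+\alpha_kz^k$.
> 2. $P_k:=\{x\in Q_R:\varphi_{y^j}(x)\le\lambda,\ 0\le j\le k\}$. If $P_k=\varnothing$, put $a:=\lambda$ and end the stage.
> 3. $z^{k+1}:=\arg\min_{P_k}h$ and $x^{k+1}:=(1-\alpha_k)x^k+\alpha_kz^{k+1}$.
> 4. If $f_\delta(x^{k+1})\le\lambda+G/4$, put $\hat x:=x^{k+1}$ and end the stage.
>
> **Ensure:** the current point $\hat x$.

**Theorem 4.1.** *For an integer $M\ge1$ let*
$$E(M)=\frac{2qLR^2}{M^2}+\frac{2\Delta R}{\sqrt M}+\frac{3\gamma R}{\sqrt q}+\delta\Big(1+\frac Mq\Big).$$
*At any time after $25M$ oracle calls, and also if Algorithm 2 stops earlier,*
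$$f(\hat x)-f(u)\le\gamma\rho(u)+\delta+4E(M)\quad\forall u\in Q_R.\tag{4.1}$$

*Proof.* 1. We show that always $a\le\lambda_*:=f(u)+\gamma\rho(u)$. Initially $a\le\varphi_{x^0}(u)\le\lambda_*$.

Consider a stage with $\lambda\ge\lambda_*$, and suppose that $u\in P_j$ for all $j<k$. The optimality conditions give $\langle\nabla h(z^j),u-z^j\rangle\ge0$, and hence $\|u-z^j\|\le\rho(u)$, for all $j\le k$. Since $y^k$ is a convex combination of these points, $\varphi_{y^k}(u)\le\lambda_*$, so $u\in P_k$. Such a stage therefore never changes $a$. Consequently, for the current gap $G$,
$$f(\hat x)\le a+G+\delta\le\lambda_*+G+\delta.\tag{4.2}$$

2. We show that a stage with $G\ge4E(M)$ ends within $M$ iterations. Suppose it does not. The sets $P_k$ are nested, so the optimality conditions give
$$\tfrac12\|z^k-z^j\|^2\le h(z^k)-h(z^j),\qquad j\le k.$$
Put $s_k=h(z^{k+1})-h(z^k)\ge0$, so that $\sum_{k<M}s_k\le R^2$. Write $x^k=\sum_{j\le k}\omega_{kj}z^j$ with the convex weights generated by step 3, and let $b_k=\sum_j\omega_{kj}(h(z^k)-h(z^j))$. Then
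$$\|z^k-x^k\|^2\le2b_k,\qquad b_0=0,\qquad(k+q)b_{k+1}=k(b_k+s_k).$$
Summing the last identity over $k<M$ yields
$$(q-1)\sum_{k=1}^Mb_k\le MR^2.\tag{4.3}$$

Let $v_k=f(x^k)-\lambda$. Convexity of the model and the left inequality in (1.1) give
$$\varphi_{y^k}(x^{k+1})\le(1-\alpha_k)\big(f(x^k)+\gamma\alpha_k\|z^k-x^k\|\big)+\alpha_k\lambda.$$
Since $x^{k+1}-y^k=\alpha_k(z^{k+1}-z^k)$, the upper estimate implies
$$v_{k+1}\le(1-\alpha_k)v_k+\delta+\alpha_k\big(\gamma\sqrt{2b_k}+\Delta\sqrt{2s_k}\big)+\alpha_k^2Ls_k.$$

Multiply by $(k+1)/\alpha_k$, sum over $k<M$, and collect the terms $v_k$ on the left. The coefficient of $v_0$ is zero, that of $v_k$ is $k(q-2)/q\ge0$ for $0<k<M$, and that of $v_M$ is positive. The coefficients sum to $M(M+1)/2$.

On the right use $(k+1)\alpha_k\le q$, the Cauchy–Schwarz inequality with $\sum_{k<M}(k+1)^2\le M(M+1)^2/3$, and (4.3). We obtain
$$\min_{1\le k\le M}v_k\le\delta\Big(1+\frac Mq\Big)+\sqrt{\frac83}\Big(\frac{\gamma R}{\sqrt{q-1}}+\frac{\Delta R}{\sqrt M}\Big)+\frac{2qLR^2}{M^2}\le E(M)\le\frac G4.$$
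Since $f_\delta\le f$, the test in step 4 must have succeeded, a contradiction.

3. It remains to count the calls. Each completed stage replaces $G$ by at most $3G/4$. For $M'\le M$ we have $E(M')\le(M/M')^2E(M)$. The initial gap is at most
$$\delta+\sqrt2\Delta R+LR^2\le E(1)\le M^2E(M).$$
By part 2, all stages with $G>4E(M)$ terminate, so there are finitely many of them. Number them backwards by $i=0,1,\dots$. In stage $i$ we have $G>4(4/3)^iE(M)$, and therefore $M(3/4)^{i/2}>2$.

Put $M_i=\lceil M(3/4)^{i/2}\rceil$. Then $E(M_i)\le G/4$, so this stage has at most $M_i\le\frac32M(3/4)^{i/2}$ iterations. The initialization uses two calls, and each iteration uses at most two. The total is at most
$$2+\frac{3M}{1-\sqrt3/2}\le25M.$$
From then on $G\le4E(M)$, and (4.2) gives (4.1). ∎

**Remark 4.1.** For $\delta=0$, $\eta\in(0,1]$ and $q=144/\eta^2$, the error after $N\ge25$ calls is at most
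$$\gamma\rho(x_*)+\eta\gamma R+O\Big(\frac{LR^2}{\eta^2N^2}+\frac{\Delta R}{\sqrt N}\Big),$$
with no knowledge of $\gamma,\Delta,L$.

**Remark 4.2.** Estimate (4.1) holds for every $M\le N/25$, so the guarantee never deteriorates with further iterations. If $L>0$ and $\delta/L$ is known, the choice $q=2+\sqrt{\delta M^3/(LR^2)}$ gives the error
$$O\Big(\frac{LR^2}{M^2}+\frac{(\Delta+\sqrt{L\delta})R}{\sqrt M}+\gamma R+\delta\Big).$$
For $\gamma=\Delta=0$ this is the trade-off known from intermediate gradient methods [19].

## Conclusion

We have replaced the trajectory-dependent estimate (1.2) by the a priori estimate (2.2). It holds on unbounded sets, the influence of $\Delta$ vanishes at the optimal rate, and no parameter of the model is used. Theorem 3.1 identifies the part of the error that no deterministic method can remove uniformly in the dimension.

Algorithm 1 stores one model at a time and covers relative smoothness. Its step uses $R$ and $N$; dispensing with them costs a logarithmic factor and one more $\delta$. Algorithm 2 is faster in $L$, but requires a quadratic upper estimate and stores the models of the current stage. The tree method attains the optimal coefficient of $\gamma r$ under the sole geometric assumption (3.2). Its constant $A$ is very large, so its role is to establish the minimax value.

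We have not determined the exact level for $\Delta<3\gamma+4\delta/r$ in a general norm, and our lower estimate does not cover randomized methods. It is also open whether the level $\delta+\varkappa\gamma r$ can always be approached with a number of calls polynomial in the inverse excess error.
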